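# Learning SYK Hamiltonians in Polynomial Time via Stationarity Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sachdev–Ye–Kitaev (SYK) model is a standard model of strongly interacting fermions, but its dense interactions place it outside the theory of efficient Hamiltonian learning from Gibbs states. Polynomially many copies are known to suffice at constant temperature, whereas the best known running time is quasipolynomial and requires high temperature. We give a polynomial-time algorithm for every inverse temperature $n^{-1/15}\le\beta\le n^{1/15}$, where $n$ is the number of modes. The algorithm measures four- and eight-point correlations nonadaptively and computes one singular vector. Without knowing $\beta$, it recovers the normalized couplings to error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$, and the Hamiltonian to operator-norm error $O(\sqrt{\log n}/n)$. When $\beta=O(\log n)$ is known, a quantum calibration step recovers the couplings themselves to any inverse-polynomial accuracy in polynomial time. The analysis rests on a two-copy inequality for fermionic states, which implies that thermal expectations are close to bounded-degree polynomials in the couplings even at low temperature.

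## 1 Introduction

Hamiltonian learning is the quantum counterpart of parameter estimation in Markov random fields. The learner receives copies of a Gibbs state $\rho\propto e^{-\beta H}$ and must estimate the coefficients of $H$. When each term overlaps a bounded number of others, this is possible in polynomial time at every fixed temperature (Bakshi et al., 2024).

The SYK model (Sachdev and Ye, 1993; Maldacena and Stanford, 2016) has no such locality. Every four of its $n$ Majorana modes interact through an independent Gaussian coupling. Each term overlaps $\Theta(n^3)$ others, and the absolute couplings at one mode sum to $\Theta(n^{3/2})$. Guarantees stated in terms of degree or total local strength are therefore uninformative.

Anshu, Arunachalam, Chen and Hwang (2026) showed that polynomially many copies determine the SYK Hamiltonian to inverse-polynomial accuracy at every constant temperature. They also gave a quasipolynomial-time algorithm when $\beta$ is a sufficiently small constant. This leaves open whether polynomial time is possible at any temperature, and whether the low-temperature problem is tractable at all.

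We answer both questions using a familiar estimator. Since $\rho$ commutes with $H$, every observable $Y$ gives a linear equation $\operatorname{tr}(\rho[H,Y])=0$ for the couplings (Bairey et al., 2019). The difficulty is to prove that these equations have no other approximate solutions.

1. **Low-degree structure at low temperature.** The $d$-th derivative of a bounded thermal expectation in the standardized couplings has Euclidean norm $O_d((\beta\log n/\sqrt n)^d)$. This holds for every value of the couplings.

2. **Conditioning of the stationarity equations.** With high probability, the equations from monomials of degrees two and six have a one-dimensional kernel. Their next singular value is $\Omega(\min\{\beta^4,\beta^{-3}\})$.

3. **Polynomial-time learning.** The resulting estimator runs in polynomial time down to temperature $n^{-1/15}$, with an exponent that does not depend on the temperature.

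### 1.1 Related Work

**Learning from Gibbs states.** Anshu et al. (2021) proved polynomial sample complexity on lattices. Haah et al. (2022) gave an optimal high-temperature algorithm and a worst-case lower bound exponential in $\beta$. Bakshi et al. (2024) and Chen et al. (2025) gave efficient algorithms at every fixed temperature. Unknown interaction graphs were treated by Lewis et al. (2026) at high temperature and by Bergamaschi (2026) on lattices. These results assume bounded degree. Among dense models, the closest result is that of Anshu et al. (2026) described above. Chandrasekaran and Klivans (2025) treat the classical Sherrington–Kirkpatrick model.

**Learning from linear constraints.** Qi and Ranard (2019) recover a Hamiltonian as a null vector of a correlation matrix, and Bairey et al. (2019) use commutator equations for stationary states. Our estimator is an instance of the latter method. Its error depends on a singular value that is usually estimated numerically. Our contribution is to bound that singular value.

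**Fermionic correlations.** Hastings and O'Donnell (2022) and Anschuetz et al. (2025) bound sums of squared Majorana expectations through the Lovász theta function. The latter deduce concentration of thermal quantities from first-derivative bounds. We extend this idea to all derivatives, using a two-copy argument in the spirit of shadow enumerators (Rains, 1999). Expansions of invariant functions of Gaussian tensors in diagrams appear in Kunisky et al. (2024).

### 1.2 Preliminaries

Let $n$ be even, and let $\gamma_1,\dots,\gamma_n$ be Hermitian operators on $\mathbb C^{2^{n/2}}$ with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}$. For $S\subseteq[n]$, let $\gamma_S$ be the product over $S$ in increasing order. Then
$$
\gamma_S\gamma_R=(-1)^{|S||R|-|S\cap R|}\gamma_R\gamma_S,\qquad \gamma_S^\dagger=(-1)^{|S|(|S|-1)/2}\gamma_S .
$$
The letter $I$ denotes a four-element set and $T$ a three-element set. Put $m=\binom n4$ and $\Gamma(x)=\sum_Ix_I\gamma_I$ for $x\in\mathbb R^m$. We identify $\mathbb R^m$ with $\Lambda^4\mathbb R^n$ and extend coordinates antisymmetrically, which defines $x_{ijkl}$ and $x_{iT}$.

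The Hamiltonian and its Gibbs state are
$$
H=\Gamma(J),\qquad J=\sigma g,\qquad \sigma=\binom{n-1}{3}^{-1/2},\qquad \rho=\frac{e^{-\beta H}}{\operatorname{tr}e^{-\beta H}} .
$$
This is the usual extensive normalization, with $\sigma\asymp n^{-3/2}$ and $m\sigma^2=n/4$.

We write $\langle X\rangle=\operatorname{tr}\rho X$ and $\mathcal LX=[H,X]$. The symbols $\mathbb E$, $\partial_I$ and $\nabla$ refer to $g$. We use $|\cdot|$ for the Euclidean norm of an array, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. Constants $c,C>0$ are absolute unless subscripted.

## 2 Learning from Stationarity Equations

### 2.1 Population Equations and Conditioning

Define the constraint matrix
$$
M_{R,I}=\langle[\gamma_I,\gamma_R]\rangle,\qquad |R|\in\{2,6\}.
$$
An entry vanishes when $|I\cap R|$ is even. Otherwise it equals $\pm2\langle\gamma_{I\triangle R}\rangle$ with a known sign, where $|I\triangle R|\in\{4,8\}$. Thus $M$ is real, and stationarity gives $MJ=0$.

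**C1. Random couplings.** The vector $g$ is standard Gaussian, and $n$ exceeds an absolute constant.

**C2. Temperature.** The inverse temperature does not depend on $g$ and satisfies $n^{-1/15}\le\beta\le n^{1/15}$.

Condition C2 includes every constant temperature once $n$ is large. Throughout,
$$
a=\min\{1,\beta\},\qquad b=\max\{1,\beta\},\qquad \kappa=a^4/b^3 .
$$

**Theorem 1 (Conditioning).** *Under C1–C2, with probability $1-O(n^{-1/15}\log^3n)$,*
$$
|M\Delta|\ge c\kappa|\Delta|\qquad\text{for every }\Delta\perp J .
$$

### 2.2 The Empirical Estimator

We estimate $M$ by measuring random pairings of the modes, as in fermionic shadow tomography (Zhao et al., 2021).

**Algorithm 1.** The input is $N$ copies of $\rho$.

1. For each copy, draw a uniform perfect matching of $[n]$. Measure the commuting observables $\mathrm i\gamma_j\gamma_k$ on its pairs. This gives an outcome for every $\gamma_S$ such that $|S|\in\{4,8\}$ and $S$ is a union of pairs.
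2. For $|S|=s\in\{4,8\}$, let $\widehat\mu_S$ be the sum of its outcomes divided by $Np_s$, where $p_s=\binom{n/2}{s/2}/\binom ns$.
3. Form $\widehat M$ by substituting $\widehat\mu_S$ for $\langle\gamma_S\rangle$.
4. Return a unit vector $\widehat v$ minimizing $|\widehat Mv|$, signed so that $\sum_I\widehat v_I\widehat\mu_I\le0$.

Each measurement acts on one copy and uses $O(n^2)$ Clifford gates. All later computation is classical.

## 3 Theoretical Guarantees

We first bound the dependence of thermal expectations on the couplings. We then use this bound to diagonalize, approximately, a quadratic form that controls $M$. Proofs are in the appendices.

### 3.1 Smoothness of Thermal Expectations

**Lemma 1 (Two-copy inequality).** *If all odd monomials have mean zero in a state, then for every real $t$,*
$$
\sum_{S\subseteq[n]}t^{|S|}|\langle\gamma_S\rangle|^2\le(1+t^2)^{n/2}.
$$

The hypothesis holds for $\rho$ because it commutes with the parity operator $\gamma_{[n]}$.

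**Lemma 2 (Derivative bounds).** *Let $X$ be a fixed operator with $\|X\|\le1$. For every $g$, $\beta>0$ and $d\ge0$,*
$$
|\partial_{I_1}\cdots\partial_{I_d}\langle X\rangle|\le C_d(\beta\sigma)^d,\qquad |\nabla^d\langle X\rangle|\le C_d\Big(\frac{\beta\log n}{\sqrt n}\Big)^d .
$$

Summing the entrywise bound would give only $(\beta\sqrt n)^d$. Anticommutation saves almost a factor $n$ per derivative. As a result, a constant number of Hermite terms approximates $\langle X\rangle$ to any fixed inverse-polynomial accuracy under C2.

### 3.2 The Double-Commutator Form

For Hermitian $X$, let $\mathcal Q(X)=\langle[X,\mathcal LX]\rangle$. Since $\mathcal L\Gamma(\Delta)$ contains only degrees two and six, $\mathcal Q(\Gamma(\Delta))$ is a linear combination of the entries of $M\Delta$. It therefore suffices to bound this form from below.

Define $\mathcal A:\mathbb R^m\to\mathbb R^{n\times n}$ and an error level $\zeta$ by
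$$
(\mathcal A\Delta)_{ij}=\sum_T\Delta_{iT}J_{jT},\qquad \zeta=\frac{b^4\log^{3/2}n}{\sqrt n}.
$$
Condition C2 gives $\zeta/\kappa\le n^{-1/30}\log^{3/2}n$.

**Proposition 1 (Structure of the form).** *Under C1–C2, there are deterministic numbers $q_0,\dots,q_3$ and a random matrix $\mathcal E$ such that, for all $\Delta$ and with $A=\mathcal A\Delta$,*
$$
\mathcal Q(\Gamma(\Delta))=q_0|\Delta|^2+q_1|A|^2+q_2\operatorname{tr}(A^2)+q_3(\Delta\cdot J)^2+\Delta^\top\mathcal E\Delta .
$$
*Moreover, $|q_0|\le Cb$, $|q_1|+|q_2|+n|q_3|\le Cb^3$, and $\mathbb E\|\mathcal E\|^2\le C\zeta^2$.*

On $J^\perp$, the leading part has three approximate eigenvalues,
$$
\lambda_0=q_0,\qquad \lambda_\pm=q_0+q_1\pm q_2 .
$$
They correspond to generic perturbations ($\lambda_0$), rescalings of the modes ($\lambda_+$) and rotations of the modes ($\lambda_-$). We bound each by evaluating the form in one direction, so we never need to solve the model.

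**Proposition 2 (Three eigenvalues).** *Under C1–C2, $\min\{\lambda_0,\lambda_+,\lambda_-\}\ge c\kappa$.*

### 3.3 Main Finite-Sample Guarantee

**Theorem 2 (Polynomial-time learning).** *Under C1–C2, the following holds with probability at least $1-n^{-1/16}$ over $g$. For all $\varepsilon,\delta\in(0,1/2]$, Algorithm 1 with*
$$
N\ge\frac{Cn^{12}\log(n/\delta)}{\kappa^2\varepsilon^2}
$$
*runs in time $\mathrm{poly}(n,N)$ and, with probability at least $1-\delta$, satisfies*
$$
\Big|\widehat v-\frac J{|J|}\Big|\le\varepsilon,\qquad \Big\|\frac{\sqrt n}2\Gamma(\widehat v)-H\Big\|\le n^{5/2}\varepsilon+\frac{C\sqrt{\log n}}n .
$$

Since $\kappa^{-2}\le n^{8/15}$, the choice $N=\lceil n^{13}\varepsilon^{-2}\log(1/\delta)\rceil$ works throughout C2 without knowledge of $\beta$.

The last error term comes from replacing $|J|$ by its typical value. When $\beta$ is unknown, the state determines only the product $\beta J$. When $\beta$ is known, we can also estimate the remaining scalar.

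**Corollary 1 (Arbitrary accuracy).** *Assume C1–C2 with $\beta$ known. With probability at least $1-n^{-1/16}$ over $g$, for all $\varepsilon,\delta\in(0,1/2]$, a quantum algorithm returns $\widehat J$ with $|\widehat J-J|\le\varepsilon$ with probability at least $1-\delta$. Its time and number of copies are $\mathrm{poly}(n,e^\beta,1/\varepsilon,\log(1/\delta))$.*

## 4 Discussion

SYK Hamiltonians can be learned in polynomial time at every constant temperature and at polynomially small temperatures. The proof uses anticommutation and orthogonal invariance where bounded-degree analyses use locality.

We have not optimized the exponents $12$ and $1/15$, and our results do not cover ground states. Estimating the overall scale beyond relative accuracy $\widetilde O(n^{-2})$ uses Hamiltonian simulation and costs $e^{O(\beta)}$. A polynomial lower bound on the spectral weight of a mode at frequencies of order $1/\beta$ would be the natural way to remove that factor.

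---

**Appendix roadmap.** Appendix A proves the smoothness bounds. Appendix B collects the Gaussian and invariance tools. Appendix C proves the conditioning theorem, and Appendix D proves the learning guarantees. Conditions C1–C2 are assumed from Appendix B onward.

## A Proofs of the Smoothness Bounds

**Proof of Lemma 1.** The operators $\gamma_j\otimes\gamma_j$ are commuting Hermitian involutions. Hence $\prod_j(\cos\phi+\mathrm i\sin\phi\,\gamma_j\otimes\gamma_j)$ is unitary. For $|S|$ even, $\langle\gamma_S\rangle^2=(-1)^{|S|/2}|\langle\gamma_S\rangle|^2$. The mean of this unitary in $\rho\otimes\rho$ is therefore
$$
\sum_S(\cos\phi)^{n-|S|}(\sin\phi)^{|S|}|\langle\gamma_S\rangle|^2 ,
$$
and it is at most one. Take $\phi=\arctan t$. ∎

**Proof of Lemma 2.** *Step 1: A two-copy norm bound.* Let a bar denote entrywise conjugation, and set
$$
\varrho=\rho\otimes\bar\rho,\qquad z_j=\gamma_j\otimes\bar\gamma_j,\qquad Z=\sum_jz_j,\qquad W=\sum_I\gamma_I\otimes\bar\gamma_I .
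$$
The $z_j$ are commuting Hermitian involutions, and $\operatorname{tr}(\varrho\prod_{j\in S}z_j)=|\langle\gamma_S\rangle|^2$. Lemma 1 gives, for real $x$,
$$
\operatorname{tr}\varrho e^{xZ}=(\cosh x)^n\sum_S(\tanh x)^{|S|}|\langle\gamma_S\rangle|^2\le(\cosh2x)^{n/2}\le e^{nx^2}.
$$
Thus $(\operatorname{tr}\varrho|Z|^p)^{1/p}\le C\sqrt{np}$ for $p\ge1$, where $|\cdot|$ denotes the operator modulus in this step.

The operator $W$ is the fourth elementary symmetric polynomial in the $z_j$, so
$$
24W=Z^4-(6n-8)Z^2+3n^2-6n .
$$
It follows that $(\operatorname{tr}\varrho|W|^p)^{1/p}\le Cn^2p^2$.

The Araki–Lieb–Thirring inequality states that $\operatorname{tr}(BAB)^r\le\operatorname{tr}B^rA^rB^r$ for positive semidefinite $A,B$ and $r\ge1$ (Araki, 1990). For $t\le1/2$, it yields
$$
\|\varrho^tW\|_{1/t}^{1/t}=\operatorname{tr}(\varrho^tW^2\varrho^t)^{1/(2t)}\le\operatorname{tr}\varrho|W|^{1/t}.
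$$
For $1/2<t\le1$, Hölder's inequality gives $\|\varrho^tW\|_{1/t}\le\|\varrho^{1/2}W\|_2$. We also always have $\|\varrho^tW\|_{1/t}\le\|W\|\le n^4$. Hence
$$
\|\varrho^tW\|_{1/t}\le\ell(t)^2,\qquad \ell(t)=C\min\{n/t,n^2\},\qquad \int_0^1\ell(t)\,dt\le Cn\log n. \tag{1}
$$

*Step 2: Unnormalized derivatives.* Fix $g$ and define
$$
F_X(x)=\frac{\operatorname{tr}(Xe^{-\beta H-\beta\sigma\Gamma(x)})}{\operatorname{tr}e^{-\beta H}} .
$$
By Duhamel's formula, $\nabla^dF_X(0)$ is $(-\beta\sigma)^d$ times the sum, over the $d!$ orderings of the indices, of the integral of
$$
\tau_{I_1\dots I_d}(t)=\operatorname{tr}(X\rho^{t_1}\gamma_{I_1}\cdots\rho^{t_d}\gamma_{I_d}\rho^{t_0})
$$
over the simplex $t_0+\dots+t_d=1$, with measure $dt_1\cdots dt_d$. Hölder's inequality bounds each entry of $\tau(t)$ by one. Together with (1), it also gives
$$
|\tau(t)|^2=\operatorname{tr}\big((X\otimes\bar X)\varrho^{t_1}W\cdots\varrho^{t_d}W\varrho^{t_0}\big)\le\prod_{j=1}^d\ell(t_j)^2 .
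$$
Minkowski's inequality now gives $|\nabla^dF_X(0)|\le d!\,(C\beta\sigma n\log n)^d$. So both claimed bounds hold for $F_X$.

*Step 3: Normalization.* The thermal mean at $g+x$ is $F_X(x)/F_{\mathrm{Id}}(x)$, and $F_{\mathrm{Id}}(0)=1$. Its $d$-th derivative at zero is a signed sum of $O_d(1)$ tensor products of derivatives of $F_X$ and $F_{\mathrm{Id}}$, with permuted indices and total order $d$. Both the largest entry and the Euclidean norm are multiplicative under tensor products. ∎

## B Technical Lemmas

### B.1 Hermite Expansions and Matchings

The degree-$d$ Hermite component of a smooth function $F(g)$ with polynomially bounded derivatives is
$$
F_d=\frac1{d!}\sum_{I_1,\dots,I_d}(\mathbb E\,\partial_{I_1}\cdots\partial_{I_d}F)\,{:}g_{I_1}\cdots g_{I_d}{:}\,,
$$
where colons denote the Wick product. The identity $\mathbb E|\nabla^LF|^2=\sum_{d\ge L}\frac{d!}{(d-L)!}\mathbb E|F_d|^2$ gives
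$$
\mathbb E\Big|\sum_{d\ge L}F_d\Big|^2\le\mathbb E|\nabla^LF|^2. \tag{2}
$$
We use $L=20$, and note that $\beta\log n/\sqrt n\le n^{-1/3}$.

For each $O\in O(n)$, the operators $\sum_jO_{ji}\gamma_j$ satisfy the same relations as the $\gamma_i$. Since $n$ is even, they are unitarily conjugate to the $\gamma_i$. The law of $g$ is also invariant under $O(n)$. Consequently, the expected derivatives of the correlation tensors used below are $O(n)$-invariant tensors, antisymmetric within each block of four indices.

By the first fundamental theorem of invariant theory (Weyl, 1939), such a tensor has the form
$$
\sum_\pi c_\pi\delta_\pi. \tag{3}
$$
Here $\pi$ ranges over perfect matchings of the index positions, and $\delta_\pi$ is the indicator that matched indices are equal. The coefficient $c_\pi$ is the entry of the tensor at a labeling that gives each pair of $\pi$ its own label. In particular, $c_\pi=0$ if $\pi$ has a pair inside one block.

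Now consider a matching on a row block and a column block of size $r\le4$, together with $d$ blocks of size four. Define the random matrix
$$
D_\pi=\sum_{I_1,\dots,I_d}\delta_\pi(\cdot,\cdot,I_1,\dots,I_d)\,{:}g_{I_1}\cdots g_{I_d}{:}\,,
$$
with each $I_l$ listed in increasing order. Let $\chi(\pi)$ be the least number of pairs cut by a bipartition of the blocks that separates the row block from the column block.

**Lemma 3 (Norm of a matching).** *For $d\ge1$,*
$$
(\mathbb E\|D_\pi\|^2)^{1/2}\le C_d(\log n)^{d/2}n^{(r+2d-\chi(\pi))/2}.
$$

*Proof.* We use the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993; Bandeira et al., 2025). For independent standard Gaussian vectors $g^{(l)}$ and matrices $B_{I_1\dots I_d}$ of dimension at most $n^4$, it states that
$$
\Big(\mathbb E\Big\|\sum g^{(1)}_{I_1}\cdots g^{(d)}_{I_d}B_{I_1\dots I_d}\Big\|^2\Big)^{1/2}\le C_d(\log n)^{d/2}\max_{P\subseteq[d]}\|B_P\| .
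$$
The flattening $B_P$ appends $(I_l)_{l\in P}$ to the row index and the other $I_l$ to the column index. The first- and second-moment forms of this inequality are equivalent by Gaussian hypercontractivity.

With $g=d^{-1/2}\sum_lg^{(l)}$, the Wick product equals $d^{d/2}\,\mathbb E[g^{(1)}_{I_1}\cdots g^{(d)}_{I_d}\mid g]$. By Jensen's inequality, the same bound therefore applies to $D_\pi$.

Each flattening is a submatrix of a tensor product. That product has an identity matrix for each cut pair and a vector of norm $\sqrt n$ for each uncut pair. There are $r+2d$ pairs in total. ∎

### B.2 An Approximate Isometry

Let $U$ be the $\binom n3\times n$ matrix $U_{T,j}=J_{jT}$, and let $V=U^\top U$.

**Lemma 4.** *We have $\mathbb E\|V-\mathrm{Id}\|^2\le C/n$, and*
$$
\mathcal A\mathcal A^*B=B+\tfrac3{n-1}(\operatorname{tr}B)\,\mathrm{Id}+\mathcal RB,\qquad \mathbb E\|\mathcal R\|^2\le C/n .
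$$

*Proof.* The matrix $V$ has mean $\mathrm{Id}$, and each entry has variance at most $2\sigma^2$. Bounding the operator norm by the Euclidean norm gives the first claim.

Write $\iota_j$ for contraction with $e_j$. Then $\mathcal A^*B=\sum_{k,l}B_{kl}\,e_k\wedge\iota_lJ$. The identity $\iota_i(e_k\wedge x)=\delta_{ik}x-e_k\wedge\iota_ix$ gives
$$
(\mathcal A\mathcal A^*)_{ij,kl}=\delta_{ik}V_{jl}-\sum_{p<q}J_{lipq}J_{jkpq}.
$$
The last sum has mean $\frac3{n-1}(\delta_{ik}\delta_{jl}-\delta_{ij}\delta_{kl})$. Its centered part is a combination, with bounded coefficients, of $O(1)$ matrices $\sigma^2D_\pi$ having $r=d=\chi(\pi)=2$. By Lemma 3, its root mean square norm is $O(\log n/n)$. Collecting terms proves the second claim. ∎

### B.3 Spectral Measures and the Mean Energy

Let $E_r$ be the eigenvalues of $H$ and $p_r$ their Gibbs weights. For Hermitian $X$, define
$$
\nu_X=\sum_{r,s}p_r|X_{sr}|^2\delta_{E_s-E_r}.
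$$
Its total mass is $\langle X^2\rangle$, and $e^{-\beta\omega/2}\nu_X(d\omega)$ is an even measure. Put $\psi(\omega)=\omega\tanh(\beta\omega/2)$. Pairing $\omega$ with $-\omega$ gives
$$
\mathcal Q(X)=2\int\omega\,d\nu_X=2\int\psi\,d\nu_X\ge0,\qquad \int\omega^{2j}d\nu_X=\langle(\mathcal L^jX)^\dagger\mathcal L^jX\rangle. \tag{4}
$$

Let $\mu=(\langle\gamma_I\rangle)_I$. By (3), $\mathbb E\mu=0$ and $\mathbb E\nabla\mu=-\sigma u\,\mathrm{Id}$ for a scalar $u$. Gaussian integration by parts gives
$$
\mathbb E[J_I\mu_I]=-\sigma^2u. \tag{5}
$$

**Lemma 5.** *We have $a/10\le u\le\beta$ and $\mathbb E|\mu+uJ|^2\le Cb^4$. For $Y=\gamma_I$ or $Y=\mathrm i\gamma_1\gamma_2$,*
$$
4u\le\mathbb E\mathcal Q(Y)\le16u. \tag{6}
$$

*Proof.* We have $[Y,\mathcal LY]=2(YHY-H)$, which is $-4$ times the sum of the terms of $H$ that anticommute with $Y$. Their number lies between $\sigma^{-2}$ and $4\sigma^{-2}$. Equations (4) and (5) give $u\ge0$ and (6).

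Duhamel's formula gives
$$
u=\beta\,\mathbb E\Big[\int_0^1\operatorname{tr}(\rho^{1-t}\gamma_I\rho^t\gamma_I)\,dt-\mu_I^2\Big].
$$
The trace is at most one, so $u\le\beta$. The trace also equals $\int e^{-t\beta\omega}d\nu_{\gamma_I}$, which is at least $1-t\beta\mathcal Q(\gamma_I)/2$. Lemma 1 with $t=n^{-1/2}$, together with symmetry, gives $\mathbb E\mu_I^2\le C/n^2\le1/2$. Therefore $u\ge\beta(1/2-4\beta u)$, and $u\ge\beta/10$ for $\beta\le1$. Since $u=-4\mathbb E\langle H\rangle/n$ is nondecreasing in $\beta$, we get $u\ge a/10$.

The Hermite components of $\mu$ of degrees zero and one are $0$ and $-uJ$. For $2\le d<20$, the tensor $\mathbb E\nabla^d\mu$ has $O(n^{2d+2})$ nonzero entries by (3). Each is $O((\beta\sigma)^d)$ by Lemma 2. The degree-$d$ component thus has mean squared norm $O(\beta^{2d}n^{2-d})=O(b^4)$. By (2) and Lemma 2, the higher components contribute at most $Cmn^{-40/3}$. ∎

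## C Proofs of the Conditioning Results

### C.1 Proof of Proposition 1

For four-element sets $S,S'$, let $Q_{SS'}=\langle[\gamma_S,\mathcal L\gamma_{S'}]\rangle$. Then $\mathcal Q(\Gamma(\Delta))=\Delta^\top Q\Delta$, and
$$
Q_{SS'}=\sigma\sum_Ig_If_I,\qquad f_I=\langle[\gamma_S,[\gamma_I,\gamma_{S'}]]\rangle .
$$
The function $f_I$ vanishes unless $I$ meets $S'$, which leaves $O(n^3)$ terms. If $S\cap S'=\emptyset$, then $I$ must meet both sets, which leaves $O(n^2)$ terms.

*Step 1: High degrees.* Lemma 2 and the product rule give
$$
(\mathbb E|\nabla^{20}Q_{SS'}|^2)^{1/2}\le C\sigma n^3n^{-19/3}.
$$
Apply (2) and sum over the $m^2$ entries. The part of $Q$ of degree at least 20 has root mean square Euclidean norm $O(n^{-5/6})$. We include it in $\mathcal E$.

*Step 2: Matching coefficients.* For $d<20$, the product rule and integration by parts give
$$
\mathbb E\,\partial_{I_1}\cdots\partial_{I_d}Q_{SS'}=\sigma\sum_I\mathbb E\,\partial_I\partial_{I_1}\cdots\partial_{I_d}f_I+\sigma\sum_{l=1}^d\mathbb E\Big(\prod_{j\ne l}\partial_{I_j}\Big)f_{I_l}.
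$$
By Lemma 2, the coefficients in the expansion (3) of $\mathbb E\nabla^dQ$ satisfy $|c_\pi|\le Cb^{d+1}\sigma^d$.

Suppose $\chi(\pi)=0$, and give each pair its own label. Then $S$ and $S'$ are disjoint, and no $I_l$ meets both. The second sum vanishes and the first has $O(n^2)$ terms. In this case, therefore, $|c_\pi|\le Cb^{d+1}\sigma^d/n$.

All blocks have even size, so $\chi(\pi)\in\{0,2,4\}$. Lemma 3 now gives
$$
|c_\pi|(\mathbb E\|D_\pi\|^2)^{1/2}\le Cb^{d+1}(\log n)^{d/2}n^{(4-d-\max\{\chi(\pi),2\})/2}. \tag{7}
$$
Restricting rows and columns to increasing tuples does not increase the norm.

*Step 3: Negligible matchings.* The right side of (7) is $O(\zeta)$ when $d\ge3$. It is also $O(\zeta)$ when $d\in\{1,2\}$ and $\chi(\pi)=4$. For $d=1$, every cut isolates one block, so $\chi(\pi)=4$ whenever $c_\pi\ne0$. We include all these terms in $\mathcal E$.

*Step 4: Remaining matchings.* Degree zero contributes $q_0\,\mathrm{Id}$, where $q_0=\mathbb E\mathcal Q(\gamma_I)\in[0,16\beta]$.

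It remains to treat $d=2$ with $\chi(\pi)\le2$. A minimizing cut has two blocks on each side. The row block therefore shares at least three pairs with one Gaussian block, and the column block shares equally many with the other.

Matchings with the same number of pairs between each two blocks differ by permutations within blocks. Under such a permutation, $c_\pi$ changes by its sign. Their sum is thus $O(|c_\pi|)$ times one Wick-ordered contraction of the antisymmetric tensors $\Delta,\Delta,g,g$. Up to constant factors, the contractions are as follows.

- Four shared pairs give $\sigma^{-2}(\Delta\cdot J)^2$, and here $\chi(\pi)=0$.
- Three shared pairs leave two positions on each side. The two ways to join them give $\sigma^{-2}|A|^2$ and $\sigma^{-2}\operatorname{tr}(A^2)$.

Step 2 gives the stated bounds on $q_1,q_2,q_3$.

Wick ordering subtracts the means of these forms. For fixed $\Delta$, we have $\mathbb E|A|^2=4(n-3)\sigma^2|\Delta|^2$, $|\operatorname{tr}(A^2)|\le|A|^2$ and $\mathbb E(\Delta\cdot J)^2=\sigma^2|\Delta|^2$. The correction is therefore a deterministic symmetric matrix of norm $O(b^3/n^2)$, which we include in $\mathcal E$. ∎

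### C.2 Proof of Proposition 2

Lemma 5 gives $\lambda_0\ge4u\ge ca$.

*Step 1: Two test directions.* Let
$$
B_+=e_1e_1^\top,\qquad B_-=e_1e_2^\top-e_2e_1^\top,\qquad \Delta_\pm=\mathcal A^*B_\pm,\qquad X_\pm=\Gamma(\Delta_\pm).
$$
For $A=\mathcal A\Delta_\pm$, Lemma 4 gives $\mathbb E|A-B_\pm|^2\le C/n$. We also have $|\Delta_\pm|^2=\operatorname{tr}(B_\pm^\top A)$ and $4\Delta_\pm\cdot J=\operatorname{tr}A$. Hence $\mathbb E|\Delta_\pm|^4\le C$ and $\mathbb E(\Delta_\pm\cdot J)^2\le C$. Taking expectations in Proposition 1 and using Cauchy–Schwarz,
$$
\mathbb E\mathcal Q(X_\pm)=|B_\pm|^2\lambda_\pm+O(\zeta).
$$
Since $\zeta=o(\kappa)$, it suffices to show that $\mathbb E\mathcal Q(X_\pm)\ge c\kappa$.

*Step 2: The rotation direction.* Direct calculation gives
$$
X_-=\sum_{T\not\ni1,2}(J_{2T}\gamma_1-J_{1T}\gamma_2)\gamma_T=\tfrac12[\gamma_1\gamma_2,H].
$$
Thus $\nu_{X_-}=\frac14\omega^2\nu_Y$ for $Y=\mathrm i\gamma_1\gamma_2$. The measure $\mathbb E\nu_Y$ is a probability measure, and $0\le\psi(\omega)\le|\omega|$. Jensen's inequality and (6) give
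$$
\mathbb E\mathcal Q(X_-)\ge\tfrac12\int\psi^3\,d\mathbb E\nu_Y\ge\tfrac12\big(\tfrac12\mathbb E\mathcal Q(Y)\big)^3\ge ca^3 .
$$

*Step 3: A second moment for the rescaling direction.* The operator $X_+=\sum_{T\not\ni1}J_{1T}\gamma_1\gamma_T$ is the sum of the terms containing mode 1. Put $m_j=\int|\omega|^j\,d\mathbb E\nu_{X_+}$ and $H_0=H-X_+$. Then
$$
\mathcal LX_+=\gamma_1\Phi,\qquad \Phi=\sigma\sum_{T\not\ni1}g_{1T}\Phi_T,\qquad \Phi_T=[H_0,\gamma_T]=2K_T\gamma_T ,
$$
where $K_T$ collects the terms of $H_0$ that anticommute with $\gamma_T$. Each $\Phi_T$ is Hermitian, and $\Phi_T^2=4K_T^2$. Integration by parts gives
$$
m_2=\mathbb E\langle\Phi^2\rangle=4\sigma^2\sum_{T\not\ni1}\mathbb E\langle K_T^2\rangle+\frac{\sigma^2}2\sum_{T,T'\not\ni1}\mathbb E\,\partial_{1T}\partial_{1T'}\langle\Phi_T\Phi_{T'}+\Phi_{T'}\Phi_T\rangle .
$$
The operator $K_T$ has at least $\sigma^{-2}$ terms. By (5), $\mathbb E\langle K_T^2\rangle\ge(\mathbb E\langle K_T\rangle)^2\ge u^2$. The first term is therefore at least $4u^2$.

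In the second term, expand $\Phi_T=\sigma\sum_{I\not\ni1}g_I[\gamma_I,\gamma_T]$, and likewise $\Phi_{T'}$ with index $I'$. A nonzero summand requires $I$ to meet $T$ and $I'$ to meet $T'$. It also requires $I\cup T$ to meet $I'\cup T'$, because disjoint odd monomials anticommute. There are $O(n^{11})$ such quadruples, and $O(n^8)$ of them have $I=I'$. Integrating by parts in $g_I,g_{I'}$ and applying Lemma 2 bounds the second term in absolute value by
$$
C\sigma^4\big(n^{11}(\beta\sigma)^4+n^8(\beta\sigma)^2\big)\le Cb^4/n .
$$
Consequently $m_2\ge ca^2$.

*Step 4: A fourth moment.* Expanding $\mathcal L^2X_+$ in (4) gives
$$
m_4=\sigma^6\sum\mathbb E\big[g_{I_1}\cdots g_{I_6}\langle Y_{I_1\dots I_6}\rangle\big],
$$
where the $Y_{I_1\dots I_6}$ are fixed operators of norm at most 16. In a nonzero summand, each set contains mode 1 or meets an earlier set.

Fix a pattern of equalities with $p$ distinct sets, $s$ of which occur once. There are $O(n^{3p})=O(\sigma^{-2p})$ sequences with this pattern. Integration by parts in the $s$ unrepeated variables bounds each expectation by $C(\beta\sigma)^s$. Since $6\ge s+2(p-s)$, the pattern contributes at most $C\beta^s\sigma^{6+s-2p}\le Cb^6$. Hence $m_4\le Cb^6$.

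*Step 5: Combining the moments.* The inequality $\tanh x\ge x/(1+x)$ for $x\ge0$ gives $\psi(\omega)\ge a\omega^2/(2+|\omega|)$. By Cauchy–Schwarz and $m_3\le\sqrt{m_2m_4}$,
$$
\mathbb E\mathcal Q(X_+)\ge\frac{2a\,m_2^2}{2m_2+m_3}\ge\frac{2a\,m_2}{2+\sqrt{m_4/m_2}}\ge\frac{ca^4}{b^3}. \qquad∎
$$

### C.3 Proof of Theorem 1

Let $\Delta\perp J$ and $A=\mathcal A\Delta$. Then $\operatorname{tr}A=4\Delta\cdot J=0$. Lemma 4 gives
$$
|A|^2=(\mathcal A^*A)\cdot\Delta\le(1+\|\mathcal R\|)^{1/2}|A||\Delta| ,
$$
so $|A|^2\le(1+\|\mathcal R\|)|\Delta|^2$.

Let $A_+$ and $A_-$ be the symmetric and antisymmetric parts of $A$. Propositions 1 and 2 give
$$
\begin{aligned}
\mathcal Q(\Gamma(\Delta))&=\lambda_0(|\Delta|^2-|A|^2)+\lambda_+|A_+|^2+\lambda_-|A_-|^2+\Delta^\top\mathcal E\Delta\\
&\ge\big(c\kappa-Cb\|\mathcal R\|-\|\mathcal E\|\big)|\Delta|^2 .
\end{aligned}
$$
By Markov's inequality, the bracket is at least $c\kappa/2$ and $\|U\|\le2$, except with probability $O(\zeta^2/\kappa^2)=O(n^{-1/15}\log^3n)$.

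Write $\mathcal L\Gamma(\Delta)=\sum_{|R|\in\{2,6\}}y_R\gamma_R$, so that $\mathcal Q(\Gamma(\Delta))=y\cdot M\Delta$. Let $P_{T,i}=\Delta_{iT}$, so $|P|=2|\Delta|$. We bound $y$ by separating the two possible overlaps.

- Terms sharing one mode give the coefficients with $|R|=6$. Each is a signed sum of 20 entries of $2UP^\top$.
- Terms sharing three modes give the coefficients with $|R|=2$. Each is a signed sum of two entries of $2U^\top P$.

No entry is used twice, so $|y|\le C\|U\||\Delta|\le C|\Delta|$. Cauchy–Schwarz now gives $|M\Delta|\ge c\kappa|\Delta|$. ∎

## D Proofs of the Learning Guarantees

Let $h_j$ be the sum of the terms of $H$ containing mode $j$. In $\sum_jh_j^2$, pairs of terms with odd overlap cancel. Hence
$$
\sum_jh_j^2=4|J|^2\,\mathrm{Id}+\Gamma(w),
$$
where $w$ comes from pairs with overlap two. Each $w_I$ is a combination, with bounded coefficients, of $O(n^2)$ orthogonal products of two couplings. Thus $\mathbb E|w|^2\le Cn^6\sigma^4\le C$.

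Put $v=J/|J|$ and $s=2|J|/\sqrt n=|g|/\sqrt m$. We work on the event that the conclusion of Theorem 1 holds and
$$
|s-1|\le\frac{C\sqrt{\log n}}{n^2},\qquad |\mu+uJ|\le n^{-1/4}u|J|,\qquad |w|\le n^{1/4},\qquad \|H\|\le n. \tag{8}
$$
The first bound follows from Gaussian concentration. The next two follow from Markov's inequality, Lemma 5 and the bound on $\mathbb E|w|^2$. The last follows from the matrix Gaussian series bound (Tropp, 2012), which here reads $\mathbb P(\|H\|\ge t)\le2^{n/2+1}e^{-2t^2/n}$. Together these bounds fail with probability $O(n^{-7/30})$. The whole event therefore has probability at least $1-n^{-1/16}$.

### D.1 Proof of Theorem 2

Each $\widehat\mu_S$ averages independent unbiased terms whose magnitude and variance are at most $1/p_{|S|}\le Cn^4$. Put $\alpha=c'\kappa\varepsilon/n^4$ for a small constant $c'$. By Bernstein's inequality and a union bound, the stated sample size makes all estimates accurate to $\alpha$ with probability at least $1-\delta$.

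The matrix $\widehat M-M$ has $O(n^3)$ nonzero entries per row and $O(n^5)$ per column. The Schur test gives $\|\widehat M-M\|\le C\alpha n^4$. Since $Mv=0$ and $|\widehat M\widehat v|\le|\widehat Mv|$,
$$
|M\widehat v|\le2\|\widehat M-M\|\le Cc'\kappa\varepsilon .
$$
By Theorem 1, the component of $\widehat v$ orthogonal to $v$ has norm at most $\varepsilon/2$. So one of the vectors $\pm\widehat v$, call it $v'$, is within $\varepsilon$ of $v$. An approximate minimizer with additive error $c'\kappa\varepsilon$ gives the same conclusion and can be computed in polynomial time.

By (8), and since $u|J|\ge ca\sqrt n$,
$$
\sum_Iv'_I\widehat\mu_I\le-u|J|(1-\varepsilon-n^{-1/4})+\alpha\sqrt m<0 .
$$
The sign rule therefore selects $v'$.

Finally, $\frac{\sqrt n}2\Gamma(v)=H/s$ and $\|\Gamma(x)\|\le n^2|x|$. Thus
$$
\Big\|\frac{\sqrt n}2\Gamma(\widehat v)-H\Big\|\le n^{5/2}\varepsilon+|s^{-1}-1|\,\|H\| ,
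$$
and (8) completes the proof. ∎

### D.2 Proof of Corollary 1

Theorem 2 approximates $v$ and $\bar H=H/s$ to any accuracy $\eta$ at cost $\mathrm{poly}(n,1/\eta,\log(1/\delta))$. It remains to estimate $s\in[1/2,2]$.

*Step 1: Spectral weight at bounded frequencies.* Consider the probability measure $\nu=n^{-1}\sum_j\nu_{\gamma_j}$. Since $\mathcal L\gamma_j=2h_j\gamma_j$, equations (4) and (8) and Lemma 5 give
$$
\int\omega\,d\nu=-\frac8nJ\cdot\mu\ge\frac a{10},\qquad \int\omega^2d\nu=\frac4n\big(4|J|^2+w\cdot\mu\big)\le5 .
$$
Frequencies with $|\omega|>100/a$ contribute at most $a/20$ to the first moment. By Cauchy–Schwarz,
$$
\int_{|\omega|\le100/a}\omega^2d\nu\ge a^2/400. \tag{9}
$$

*Step 2: A monotone equation.* Let $\bar\nu$ be the law of $\omega/s$ under $\nu$. For $t\in[1/2,2]$, define
$$
\phi_t(\omega)=\omega\,e^{-a\beta\omega^2-t\beta\omega/2},\qquad F(t)=\int\phi_t\,d\bar\nu .
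$$
The measure $e^{-s\beta\omega/2}\bar\nu(d\omega)$ is even, so $F(s)=0$. Moreover,
$$
-F'(t)=\frac\beta2\int\omega^2e^{-a\beta\omega^2-t\beta\omega/2}\,d\bar\nu .
$$
Recall that $\beta/a=b$. Using (9) for the lower bound and completing the square for the upper bound,
$$
a^3e^{-Cb}\le-F'(t)\le a^{-2}e^{Cb}. \tag{10}
$$

*Step 3: Estimating $F$.* Write $\phi_t(\omega)=\int\widehat\phi_t(x)e^{\mathrm ix\omega}dx$. The function $\widehat\phi_t$ is an explicit Gaussian times a linear polynomial and a phase, and $\int(1+|x|)|\widehat\phi_t(x)|\,dx\le e^{Cb}/a$. We have
$$
F(t)=\int\widehat\phi_t(x)\,\frac1n\sum_j\big\langle\gamma_je^{\mathrm ix\bar H}\gamma_je^{-\mathrm ix\bar H}\big\rangle\,dx .
$$
Sample $j$ uniformly and $x$ with density proportional to $|\widehat\phi_t|$. The displayed operator is unitary, so a Hadamard test estimates its mean.

Replacing $\bar H$ by an approximation with operator-norm error $\eta$ changes that mean by at most $2|x|\eta$. The Gaussian tails allow truncation to polynomially bounded $|x|$, and a product formula simulates the approximate Hamiltonian in polynomial time. Since $1/a\le n$, Hoeffding's inequality estimates $F(t)$ to any accuracy $\xi$ at cost $\mathrm{poly}(n,e^\beta,1/\xi,\log(1/\delta))$.

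*Step 4: Recovering the scale.* Estimate $F$ on a grid in $[1/2,2]$ with spacing $\xi a^2e^{-Cb}$, using a union bound over the grid. Let $\widehat s$ minimize the estimated absolute value. By (10), $|F(\widehat s)|\le3\xi$, and hence $|\widehat s-s|\le3\xi e^{Cb}/a^3$.

Choose $\xi$ so that this bound is at most $\varepsilon/(2\sqrt n)$. Run Algorithm 1 accurately enough both for Step 3 and to ensure $|\widehat v-v|\le\varepsilon/(2\sqrt n)$. Then $\widehat J=\widehat s\sqrt n\,\widehat v/2$ satisfies $|\widehat J-J|\le\varepsilon$. ∎
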